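# Minimum distance estimation of the variance function from the distribution of the residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter of a variance function in nonparametric regression can be estimated by minimising the distance between the empirical characteristic functions of the parametric and the nonparametric residuals. The Jacobian of this problem has rank one, whatever the dimension of the parameter. We show that the estimator is governed by the sign of an explicit constant produced by the kernel smoother. With bandwidth $h$, its rate is $n^{1/2}$, $n^{1/2}h^{1/3}$ or $(nh)^{1/2}$. The corresponding limits are a normal vector, the cube root of a normal vector, and a law on an ellipsoid. All three cases occur. For normal errors the estimator is root-$n$ consistent because the smoother overfits, and leave-one-out smoothing destroys this property. We also find the limit law of the minimised distance, and a correction that gives root-$n$ consistency whatever the sign.

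## 1 Introduction

Consider $n$ independent observations $(X_j,Y_j)$ from the model
$$Y=m(X)+\sigma(X)\varepsilon ,$$
where $X$ has a density $f$ on $[0,1]$ and $\varepsilon$ is independent of $X$, with mean 0 and variance 1. The functions $m$ and $f$ and the law of $\varepsilon$ are unknown, and $\varepsilon$ need not have a density. For the variance we entertain the specification
$$H_0:\ \sigma^2(\cdot)=\sigma^2(\cdot\,;\theta_0)\quad\text{for some }\theta_0\in\Theta\subset\mathbb R^p .$$

Dette et al. (2007) tested $H_0$ by comparing the distribution functions of two sets of residuals, one standardised by a kernel estimator of $\sigma$ and the other by the fitted model. Pardo-Fernández and Jiménez-Gamero (2018), henceforth PJ, compared their empirical characteristic functions (ecfs). Both papers fit $\theta$ by least squares. Remark 7 of PJ mentions another choice, the value $\tilde\theta$ that minimises the distance itself. It notes that $\tilde\theta$ is consistent and states, without proof, a scaled $\chi^2_1$ limit for $n$ times the minimum. We ask how accurate $\tilde\theta$ is.

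The usual theory of ecf estimators (Feuerverger and McDunnough, 1981) does not apply. To first order, a change in $\theta$ merely rescales the law of the residuals, so $p-1$ directions are identified only to second order. For such directions the existing theory gives the rate $n^{1/4}$; see Sargan (1983), Rotnitzky et al. (2000), Dovonon and Renault (2013), Dovonon and Hall (2018) and Kruiniger (2023).

The answer here is different. The deciding term is a smoothing bias of order $(nh)^{-1}$, although it is smaller than $n^{-1/2}$. According to the sign of a constant $\rho$, this bias either supplies the missing curvature or pushes the estimator onto an ellipsoid around $\theta_0$. The minimised distance is $O_P\{(nh)^{-2}\}$, so the limit stated in PJ has to be corrected.

Several ingredients have precedents. The bias consists of own-observation and nonlinearity terms of the kind studied by Cattaneo and Jansson (2018) in regular problems, where they shift a normal limit. Hall and Inoue (2003) showed that a non-zero residual moment enters the Hessian and the score of a misspecified moment criterion. The use of a small odd term to determine the sign of a second-order identified parameter appears in Rotnitzky et al. (2000) and Dovonon and Hall (2018). We know of no earlier result in which the bias of a first-step smoother restores root-$n$ consistency under a singular Jacobian.

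Section 2 defines the estimator and Section 3 gives the limit theorems. Section 4 estimates the constants in the limits and corrects the estimator. Section 5 contains examples and Section 6 discusses the scope of the results. The proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm and limits are taken as $n\to\infty$. We regard $L_2(w)$ as a real Hilbert space, with $\langle g,\tilde g\rangle=\mathrm{Re}\int g\,\overline{\tilde g}\,w$ and norm $\|\cdot\|_w$. We write $N=nh$ and $\mathrm{av}(a_i)=n^{-1}\sum_{i=1}^na_i$. The variables $Z_0\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_{p-1})$ are independent.

## 2 The estimator

Let $K$ be a kernel and $u_{ij}=(X_j-X_i)/h$. The local-linear weights are
$$W_{ij}=\frac{K(u_{ij})(L_{2i}-u_{ij}L_{1i})}{N(L_{0i}L_{2i}-L_{1i}^2)},\qquad L_{ki}=\frac1N\sum_ju_{ij}^kK(u_{ij}).$$
We also allow their leave-one-out version, in which $W_{ii}=0$ and $j=i$ is omitted from the sums. Put $k_2=\int K^2$. Put $k_0=K(0)$ for the ordinary weights and $k_0=0$ for the leave-one-out weights. Define
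$$\hat m(X_i)=\sum_jW_{ij}Y_j,\qquad\hat\sigma^2(X_i)=\sum_jW_{ij}\{Y_j-\hat m(X_i)\}^2,$$
$$\hat\varepsilon_i=\frac{Y_i-\hat m(X_i)}{\hat\sigma(X_i)},\qquad\hat\varepsilon_{0i}(\theta)=\frac{Y_i-\hat m(X_i)}{\sigma(X_i;\theta)} .$$
If $\hat\sigma^2(X_i)\le0$, the residual $\hat\varepsilon_i$ may be given any value. With $\hat\varphi$ and $\hat\varphi_{0,\theta}$ the ecfs of the two sets of residuals, let
$$T_n(\theta)=\|\hat\varphi-\hat\varphi_{0,\theta}\|_w^2,\qquad\tilde\theta\in\arg\min_{\theta\in\Theta}T_n(\theta).$$

Let $g(x)\in L_2(w)$ be the function $t\mapsto e^{\mathrm itx}$, and put $g_1(x)=xg'(x)$ and $g_2(x)=xg_1'(x)$. Define
$$\varphi=Eg(\varepsilon),\quad\varphi_1=Eg_1(\varepsilon),\quad\varphi_2=Eg_2(\varepsilon),\quad J=Eg_1'(\varepsilon),\quad\kappa=E\varepsilon^4 .$$
Thus $\varphi_1(t)=t\varphi'(t)$ and $\varphi_2(t)=t\varphi_1'(t)$. For the parametric model, define
$$\ell(x)=\frac{\partial}{\partial\theta}\log\sigma^2(x;\theta_0),\qquad\mu=E\ell(X),\qquad\Omega_1=E\{\ell(X)\ell(X)^T\}.$$

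The population version of $\hat\varphi_{0,\theta}$ has derivative $-\frac12\varphi_1\mu^T$ at $\theta_0$. This is the rank-one Jacobian mentioned above. Minimisation removes the component along $\varphi_1$, so we let $\Pi$ be the orthogonal projection onto $\varphi_1^\perp$ and put $A=\Pi\varphi_2$. We shall see that the smoothing bias is $B/(8N)$, up to a multiple of $\varphi_1$, where
$$B=k_2\{(\kappa-1)\varphi_2+4E(\varepsilon^3)J\}-4k_0E\{(\varepsilon^2-1)g_1(\varepsilon)\}.$$

The Appendix shows that $A\ne0$. With $\psi(x)=\langle A,g_1(x)\rangle/\|A\|_w^2$, the deciding constant is
$$\rho=\frac{\langle A,B\rangle}{\|A\|_w^2}=k_2\{\kappa-1+4E(\varepsilon^3)E\psi'(\varepsilon)\}-4k_0E\{\varepsilon^2\psi(\varepsilon)\}.\tag{1}$$
It depends only on the error law, the smoother and $w$.

## 3 Main results

We work under the following conditions.

**Assumption A.**

- **A.1** The functions $f$, $m$ and $\sigma(\cdot\,;\theta_0)$ are twice continuously differentiable on $[0,1]$, $f>0$, and $E\varepsilon^{12}<\infty$.
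- **A.2** $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$.
- **A.3** $nh^4\to0$ and $nh^2/\ln n\to\infty$.
- **A.4** $w>0$ and $\int(1+t^6)w(t)\,dt<\infty$.

**Assumption B.**

- **B.1** $\Theta$ is compact, with $\theta_0$ in its interior. The function $\sigma^2(x;\theta)$ is positive and continuous on $[0,1]\times\Theta$, and $\sigma^2(\cdot\,;\theta)=\sigma^2(\cdot\,;\theta_0)$ only for $\theta=\theta_0$.
- **B.2** Near $\theta_0$, $\sigma^2(x;\theta)$ has three derivatives in $\theta$, all continuous in $(x,\theta)$.
- **B.3** $\Omega_1$ is non-singular and $\mu\neq0$.

The bandwidth range A.3 is that of PJ. The condition $\mu\ne0$ holds, for instance, whenever the model has a free scale factor.

Let $c=\Omega_1^{-1}\mu/(\mu^T\Omega_1^{-1}\mu)$. Choose a $p\times(p-1)$ matrix $M$ with $\mu^TM=0$ and $M^T\Omega_1M=I_{p-1}$, and put $z(x)=M^T\ell(x)$. Then $z(X)$ has mean zero and identity covariance. Terms involving $M$, $z$ or $Z$ are absent when $p=1$.

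Let $\rho_*=\max(\rho,0)$ if $p\ge2$, and $\rho_*=0$ if $p=1$. Finally, define
$$b=\Pi B-\rho_*A,\qquad G(x)=g_1(x)-\varphi_1-xJ,$$
$$\chi(x)=-4\langle b,G(x)\rangle/\|A\|_w^2,\qquad s^2=E\chi^2(\varepsilon).$$

### 3.1 Asymptotic distribution of the estimator

**Theorem 1.** *Let Assumptions A and B and $H_0$ hold. Then*
$$\sqrt n\,\mu^T(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^n(\varepsilon_j^2-1)+o_P(1),\tag{2}$$
*which settles the case $p=1$. For $p\geq2$ there are three cases.*

*(a) If $\rho<0$, then*
$$\sqrt n(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^n\Big\{c(\varepsilon_j^2-1)+\frac{Mz(X_j)\chi(\varepsilon_j)}{2|\rho|}\Big\}+o_P(1).$$
*The limit is centred normal, with covariance $(\kappa-1)cc^T+s^2MM^T/(4\rho^2)$.*

*(b) If $\rho=0$, then*
$$n^{1/2}h^{1/3}(\tilde\theta-\theta_0)\xrightarrow{\mathcal L}(s/2)^{1/3}\,MZ/|Z|^{2/3}.$$

*(c) If $\rho>0$, then $nh\,(\tilde\theta-\theta_0)^T\Omega_1(\tilde\theta-\theta_0)\xrightarrow{P}\rho$. If also $s>0$, then*
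$$\sqrt{nh}\,(\tilde\theta-\theta_0)\xrightarrow{\mathcal L}\sqrt\rho\;MZ/|Z| .$$

**Remark 2.** Here is an informal explanation. An error in $\theta$ along the columns of $M$ turns the law of the null residuals into a scale mixture. The noise in $\hat\sigma$ has a similar effect on the ordinary residuals, which gives the term $k_2(\kappa-1)$ in (1). The presence of $Y_i$ in $\hat\sigma(X_i)$ typically works in the opposite direction, since a large error inflates its own denominator.

If the first effect wins, a wrong $\theta$ matches the ordinary residuals better than $\theta_0$ does. If the second wins, every mixture makes the match worse, and the criterion acquires curvature at $\theta_0$.

### 3.2 Null distribution and local behaviour of the minimised distance

Consider
$$H_{1,n}:\ \sigma^2(x)=\sigma^2(x;\theta_0)\exp\{\gamma_nr(x)\},\qquad\gamma_n=n^{-1/2}h^{-1/4},$$
where $r$ is twice continuously differentiable. The choice $r=0$ gives $H_0$. Put
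$$\vartheta_r=c\,Er(X)+M\,E\{z(X)r(X)\},\qquad r_\perp=r-\ell^T\vartheta_r .$$
Then $r_\perp=0$ exactly when $r$ is a linear combination of the components of $\ell$. Define also
$$\beta_1(x)=\langle b,(x^2-1)\varphi_2+4xJ\rangle,\qquad\beta_2(x)=-4\langle b,g_1(x)-\varphi_1\rangle,$$
$$\omega_u=(K*K)(u)\beta_1(\varepsilon)+K(u)\beta_2(\varepsilon),\qquad\upsilon^2=\int\Big[(\kappa-1)E\omega_u^2+\big(E\{(\varepsilon^2-1)\omega_u\}\big)^2\Big]du .$$

**Theorem 3.** *Let Assumptions A and B and $H_{1,n}$ hold. Then*
$$\frac{64N^2T_n(\tilde\theta)-\|b\|_w^2}{2\sqrt h}\xrightarrow{\mathcal L}\upsilon Z_0+\|A\|_w^2\Big\{(\rho_*-\rho)Er_\perp^2(X)-s\sqrt{\rho_*}\,|Z|\Big\}.$$
*Moreover, $\upsilon>0$ if and only if $b\ne0$. In particular, $\upsilon>0$ whenever $\rho<0$.*

**Remark 4.** It follows that $nT_n(\tilde\theta)=O_P\{1/(nh^2)\}=o_P(1)$. The limit stated in Remark 7 of PJ is non-degenerate when $\kappa>1$ and $\mu^T\Omega_1^{-1}\mu\ne1$, so it cannot hold in that case. An example is $\sigma^2(x;\theta)=e^{\theta x}$ with uniform $X$, where $\mu^T\Omega_1^{-1}\mu=3/4$. The main theorems of PJ use least squares and are not affected.

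## 4 Estimation of the null distribution

Estimate $\varphi_2$, $A$, $\rho$, $\rho_*$, $b$, $s$ and $\upsilon$ by replacing each expectation in their definitions with an average over the residuals $\hat\varepsilon_{0i}(\tilde\theta)$. Denote the results by tildes. Reject $H_0$ when
$$\frac{64N^2T_n(\tilde\theta)-\|\tilde b\|_w^2}{2\sqrt h}$$
exceeds the $1-\alpha$ quantile, given the data, of $\tilde\upsilon Z_0-\|\tilde A\|_w^2\,\tilde s\sqrt{\tilde\rho_*}\,|Z|$.

**Corollary 5.** *Let Assumptions A and B hold. If $b\ne0$, this test has asymptotic level $\alpha$. If $\rho<0$, its power under $H_{1,n}$ tends to*
$$\Phi\big\{|\rho|\,\|A\|_w^2\,Er_\perp^2(X)/\upsilon-\Phi^{-1}(1-\alpha)\big\},$$
*where $\Phi$ is the standard normal distribution function.*

For $\rho<0$ the test thus has local power in every direction that is not tangent to the model. It also covers homoscedasticity, for which the limits in Dette et al. (2007) and PJ are degenerate.

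The sign of $\rho$ can be changed by adding bias. Put $\tilde\lambda=\max(\tilde\rho+1,0)$, and let $\theta^+$ minimise
$$T_n^+(\theta)=\big\|\hat\varphi-\hat\varphi_{0,\theta}-\tilde\lambda\tilde\varphi_2/(8N)\big\|_w^2 .$$

**Corollary 6.** *Let Assumptions A and B hold, and put $\lambda=\max(\rho+1,0)$. The limits in Theorems 1 and 3 hold for $\theta^+$ and $T_n^+(\theta^+)$, with $B$ replaced by $B-\lambda\varphi_2$ and hence $\rho$ by $\min(\rho,-1)$. In particular, under $H_0$ the estimator $\theta^+$ is always root-$n$ consistent and asymptotically normal. The corresponding $\upsilon$ is positive if the support of $\varepsilon$ has more than two points.*

## 5 Examples

Ordinary weights satisfy $k_0\ge k_2$ whenever $K$ is maximal at zero. For the Epanechnikov kernel, $k_0=3/4$ and $k_2=3/5$.

**Theorem 7.** *Let $p\geq2$ and let $w$ satisfy A.4.*

*(a) Suppose that $\varepsilon$ is $\mathcal N(0,1/\pi)$ with probability $\pi\in(0,1]$, and zero otherwise. Then $\rho=k_2(3/\pi-1)-4k_0/\pi$, which is negative if $k_0\ge k_2$.*

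*(b) For leave-one-out weights and $E\varepsilon^3=0$, we have $\rho=k_2(\kappa-1)$. This is positive unless $|\varepsilon|=1$ almost surely.*

*(c) Along error laws with a fixed $\kappa$ that converge weakly to $\mathcal N(0,1)$, we have $\rho\to k_2(\kappa-1)-4k_0$. If $k_0\ge k_2$, each of the three cases of Theorem 1 occurs, with $s>0$, for some mixture of two centred normal laws.*

Part (a) includes both error laws simulated in PJ, for which the Epanechnikov kernel gives $\rho=-1.8$ and $\rho=-3$. For normal errors $\rho=-2(2k_0-k_2)$, a multiple of the centring constant of Fan et al. (2001). Deleting the diagonal of the smoother changes $\rho$ from $-1.8$ to $1.2$, and the rate from $n^{1/2}$ to $(nh)^{1/2}$. For the nearly normal errors in part (c), the transition with this kernel occurs at kurtosis 6.

**Remark 8.** The estimator can be more accurate than least squares. Suppose that the model has a free scale factor. Then $\mu^T\Omega_1^{-1}\mu=1$, and optimally weighted least squares on the squared residuals has asymptotic covariance
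$$(\kappa-1)\Omega_1^{-1}=(\kappa-1)(cc^T+MM^T).$$
So $\tilde\theta$ is better when $\rho<0$ and $s^2/(4\rho^2)<\kappa-1$.

In the limit of Theorem 7(c), $s^2/(4\rho^2)\to4E\psi^2(Z_0)$ if the limiting $\rho$ is negative. For standard normal $w$ and normal errors, $A(t)=(t^4-5t^2/3)e^{-t^2/2}$. Then $\psi(x)$ is the multiple of $(3x^6-40x^4+60x^2)e^{-x^2/4}$ with $E\{Z_0^2\psi(Z_0)\}=1$, and Gaussian integration gives $4E\psi^2(Z_0)\approx3.14$. With the Epanechnikov kernel and $\kappa=5$, this compares with $\kappa-1=4$.

## 6 Discussion and extensions

The pooled law of the residuals identifies only one linear combination of $\theta$ to first order. Matching that law can nevertheless estimate the whole vector at the parametric rate, provided that the bias of the target has the right sign.

The results have some limitations. When $s=0$, Theorem 1(b) gives only an upper bound on the error, and Theorem 1(c) gives its length but not its direction. The latter applies to Theorem 7(b). The moment condition was chosen to keep the proofs short, and data-driven bandwidths are not covered. The remainders decrease slowly, and we have not studied finite samples.

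No optimality is claimed for the test of Section 4. Its detection rate is that of kernel tests such as Wang and Zhou (2007), while tests such as Hu et al. (2022) detect fixed directions at the rate $n^{-1/2}$. It would be interesting to know whether Theorem 1 has an analogue for the distribution function criterion of Dette et al. (2007), where the Taylor expansions used below are unavailable.

## A Proofs

We work under $H_{1,n}$, which includes $H_0$. The true $\sigma$ is then bounded in $C^2$ and bounded away from zero. By A.4, the map $g:\mathbb R\to L_2(w)$ and its first three derivatives are bounded and continuous. Write $\eta_j=\varepsilon_j^2-1$ and $\bar g_1=g_1-\varphi_1$. Assumption A.3 gives
$$h^2+N^{-1}+hN^{-1/2}=o(n^{-1/2}),\qquad(nN)^{-1/2}=\sqrt h/N,\qquad N^{-3/2}=o(\sqrt h/N).\tag{3}$$

We first check that $A\ne0$. Otherwise $t\varphi_1'(t)=k\varphi_1(t)$ for some real $k$, so $\varphi_1(t)$ is a multiple of $t^k$ for $t>0$. Since $\varphi_1(t)\sim-t^2$ at zero, this forces $\varphi_1(t)=-t^2$, contradicting $|\varphi_1(t)|\le|t|$.

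### A.1 The weights

Apply Bernstein's inequality and a union bound to the intervals with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, the empirical and true probabilities of all intervals of length at most $4h$ then differ by $O\{(h\ln n/n)^{1/2}\}$. Integration by parts and A.3 give
$$\frac1N\sum_jF\Big(\frac{X_j-x}h\Big)=f(x)\int_{x+hu\in[0,1]}F(u)\,du+o(\sqrt h),\tag{4}$$
uniformly over $x\in[0,1]$ and over functions $F$ supported in $[-2,2]$ with uniformly bounded variation. We may also assume that $\mathrm{av}\{1/f(X_i)\}=1+o(\sqrt h)$ and $\mathrm{av}\{z(X_i)z(X_i)^T\}\to I_{p-1}$. Moments of sample quantities, including the $L^k$ norms $\|\cdot\|_k$, are computed conditionally on such a design.

Call a matrix *banded* if its entries are uniformly $O(1/N)$ and vanish when $|X_i-X_j|>2h$. By (4), each of its rows and columns has $O(N)$ non-zero entries.

Also by (4), $L_{0i}L_{2i}-L_{1i}^2$ is bounded away from zero, because the range of integration contains $[0,1]$ or $[-1,0]$. Hence $W$ and $Q=W^TW$ are banded. By construction, $\sum_jW_{ij}=1$ and $\sum_jW_{ij}(X_j-X_i)=0$. For $X_i\in[h,1-h]$, (4) yields
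$$Nf(X_i)W_{ij}=K(u_{ij})+o(\sqrt h)\quad(j\neq i),\qquad Nf(X_i)W_{ii}=k_0+o(\sqrt h).\tag{5}$$
A second application gives, for $X_j\in[2h,1-2h]$ and any fixed continuous $q$,
$$Nf(X_j)Q_{jk}=(K*K)(u_{jk})+o(\sqrt h),\qquad\sum_iq(X_i)W_{ij}=q(X_j)+o(1).\tag{6}$$
Only $O(N)$ points lie outside $[2h,1-2h]$. Therefore
$$h\,\mathrm{tr}\,W=k_0+o(\sqrt h),\qquad h\,\mathrm{tr}\,Q=k_2+o(\sqrt h).\tag{7}$$

For a matrix $H$, write $(HF)_i=\sum_jH_{ij}F(\varepsilon_j)$. If $F(\varepsilon)$ is centred with finite variance, (6) and a variance calculation give
$$\mathrm{av}\{q(X_i)(WF)_i\}=\mathrm{av}\{q(X_i)F(\varepsilon_i)\}+o_P(n^{-1/2}).\tag{8}$$

**Lemma 9.** *Let $H$ be banded. Let $F_1,F_2$ be real functions and $F_3$ an $L_2(w)$-valued function, all of growth $O(1+x^2)$ and with $EF_k(\varepsilon)=0$. Then:*

*(i) $\|(HF_1)_i\|_k=O(N^{-1/2})$ uniformly in $i$, if $k\ge2$ and $\|F_1(\varepsilon)\|_k<\infty$;*

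*(ii) $\mathrm{av}\{(HF_1)_iF_3(\varepsilon_i)\}=O_P(N^{-1})$;*

*(iii) $\mathrm{av}\{(WF_1)_i(WF_2)_iF_3(\varepsilon_i)\}=O_P(N^{-3/2})$.*

**Proof.** Part (i) follows from the Marcinkiewicz–Zygmund inequality. In (ii), the terms with $j=i$ contribute $O(1/N)$ in $L^1$. The remaining sum has second moment $O(n^{-2}\sum_{i,j} H_{ij}^2)=O\{1/(nN)\}$.

For (iii), let $P_i$ be $(WF_1)_i(WF_2)_i$ with the index $i$ deleted from both sums. Let $P_i^k$ have the index $k$ deleted as well. By (i), each deletion changes the product by $O(N^{-3/2})$ in $L^2$, so it suffices to bound $\mathrm{av}\{P_iF_3(\varepsilon_i)\}$. For $i\ne k$, integrating out $\varepsilon_k$ or $\varepsilon_i$ shows that
$$E\{P_iP_k\langle F_3(\varepsilon_i),F_3(\varepsilon_k)\rangle\}=E\{(P_i-P_i^k)(P_k-P_k^i)\langle F_3(\varepsilon_i),F_3(\varepsilon_k)\rangle\}.$$
This is $O(N^{-3})$ by the Cauchy–Schwarz inequality, since $P_i-P_i^k$ is independent of $\varepsilon_i$. The terms with $i=k$ contribute $O(n^{-1}N^{-2})=O(N^{-3})$ to the second moment. $\Box$

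### A.2 Expansions of the two ecfs

Put $e_i=\{Y_i-\hat m(X_i)\}/\sigma(X_i)$ and $\check\varphi=\mathrm{av}\,g(e_i)$. Let
$$\xi_n=n^{-1/2}\sum_jz(X_j)\chi(\varepsilon_j).$$

**Lemma 10.** *We have*
$$\hat\varphi-\check\varphi=-\tfrac12a_n\varphi_1+B_n/(8N),$$
*where $a_n=\mathrm{av}(\eta_i)+o_P(n^{-1/2})$ and $\|B_n-B\|_w=O_P(\sqrt h)$. Moreover,*
$$\big(h^{-1/2}\langle b,B_n-B\rangle,\ \xi_n\big)\xrightarrow{\mathcal L}(\upsilon Z_0,\ sZ).$$
*The last statement holds for any fixed $b\in L_2(w)$, with $\chi$, $s$ and $\upsilon$ defined from that $b$.*

**Proof.** Write $m_i=m(X_i)$ and $\sigma_i=\sigma(X_i)$. Define
$$U_i=\sum_jW_{ij}\varepsilon_j,\quad V_i=\sum_jW_{ij}\eta_j,\quad d_i=\varepsilon_i-e_i,\quad S_i=\hat\sigma^2(X_i)/\sigma_i^2-1 .$$
The weights reproduce linear functions, and $\hat\sigma^2(X_i)=\sum_jW_{ij}(Y_j-m_i)^2-\sigma_i^2d_i^2$. Hence
$$d_i=U_i+\sum_jW_{ij}(\sigma_j/\sigma_i-1)\varepsilon_j+O(h^2),$$
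$$S_i=V_i+\sum_jW_{ij}\frac{(\sigma_j^2-\sigma_i^2)\eta_j+2\sigma_j(m_j-m_i)\varepsilon_j}{\sigma_i^2}+O(h^2)-d_i^2 .\tag{9}$$
The $O(h^2)$ terms depend only on the design. The coefficients in the displayed sums are $h$ times the entries of banded matrices. Lemma 9(i) and (3) give
$$\|d_i\|_{12}+\|S_i\|_6=O(N^{-1/2}),\qquad\|d_i-U_i\|_6+\|S_i-V_i\|_6=o(n^{-1/2}).\tag{10}$$

*Expansion.* For $|S_i|\le1/2$ we have $\hat\varepsilon_i=e_i(1+S_i)^{-1/2}$. Taylor's formula, first in $S_i$ and then in $d_i$, gives
$$g(\hat\varepsilon_i)-g(e_i)=-\tfrac12S_ig_1(\varepsilon_i)+\tfrac12S_id_ig_1'(\varepsilon_i)+\tfrac18S_i^2(g_2+2g_1)(\varepsilon_i)+R_i,\tag{11}$$
where
$$\|R_i\|_w\le C(|S_i|+|d_i|)^3(1+|\varepsilon_i|+|d_i|)^3 .$$
The same bound holds for $|S_i|>1/2$, because $g$ is bounded. By (10) and the Cauchy–Schwarz inequality, $E\|R_i\|_w=O(N^{-3/2})$.

Now average (11). In the two quadratic terms, (10) lets us replace $(S_i,d_i)$ by $(V_i,U_i)$. Lemma 9(iii) then lets us replace the functions of $\varepsilon_i$ by their means. Both steps cost $o_P(\sqrt h/N)$.

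In the linear term, write $g_1=\varphi_1+\bar g_1$. The last three terms of (9) contribute to $\mathrm{av}\{S_i\bar g_1(\varepsilon_i)\}$ as follows:

- the sum contributes $O_P(h/N)$, by Lemma 9(ii);
- the design term contributes $O_P(h^2n^{-1/2})$, by independence;
- the term $d_i^2$ contributes $o_P(\sqrt h/N)$, by (10) and Lemma 9(iii).

All three are $o_P(\sqrt h/N)$. The stated expansion therefore holds with $a_n=\mathrm{av}(S_i-V_i^2/2)$ and
$$B_n=h\sum_{j,k}\eta_j\big\{Q_{jk}(\eta_k\varphi_2+4\varepsilon_kJ)-4W_{kj}\bar g_1(\varepsilon_k)\big\}+o_P(\sqrt h).\tag{12}$$
The claim on $a_n$ follows from (8) and (10). By (7), the diagonal part of (12) has mean $B+o(\sqrt h)$, and its variance is $O(h^2n/N^2)=o(h)$. The off-diagonal part is centred, with second moment $O(h^2n/N)=O(h)$.

*Limit law.* It follows that
$$h^{-1/2}\langle b,B_n-B\rangle=\sqrt h\sum_{j\ne k}\eta_j\{Q_{jk}\beta_1(\varepsilon_k)+W_{kj}\beta_2(\varepsilon_k)\}+o_P(1).$$
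The term $(j,k)$ is correlated only with itself and with $(k,j)$. By (4)–(6), the variance of the leading term is
$$\frac hN\sum_j\frac{\upsilon^2}{f(X_j)}+o(1)\to\upsilon^2 .$$
This term is uncorrelated with $\xi_n$, whose covariance tends to $s^2I_{p-1}$.

Take a linear combination of this term and the coordinates of $\xi_n$. Split $[0,1]$ into $O(1/h)$ cells of length $2h$, and group the summands according to the cell containing $X_j$. The cell totals are centred and 2-dependent. Each has fourth moment $O(h^2)$: it involves $O(N)$ errors, and a product has zero mean unless every index in it appears at least twice.

A centred array that is $m$-dependent for a fixed $m$ has asymptotically normal row sums if the sum of the variances is bounded, the sum of the fourth moments tends to zero, and the variance of the row sum converges (Orey, 1958). These conditions hold here, and the Cramér–Wold device completes the proof. $\Box$

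Put $D_\theta(x)=\ell(x)^T(\theta-\theta_0)-\gamma_nr(x)$ and $\tau=|\theta-\theta_0|+\gamma_n\sup|r|$. In $ED_\theta$ and $ED_\theta^2$, the expectation is over $X$ with $\theta$ held fixed.

**Lemma 11.** *Uniformly for $\theta$ in a neighbourhood of $\theta_0$,*
$$\hat\varphi_{0,\theta}-\check\varphi=-\tfrac12\bar\delta(\theta)\varphi_1-\tfrac12\mathrm{av}\{D_\theta(X_i)G(\varepsilon_i)\}+\tfrac18(ED_\theta^2)\varphi_2+R_n(\theta),$$
*where $\bar\delta(\theta)=ED_\theta+O_P(n^{-1/2})\tau+O(\tau^2)$ and $\|R_n(\theta)\|_w\le o_P(n^{-1/2})\tau+O_P(1)\tau^3$.*

**Proof.** Let $\delta_i=\log\{\sigma^2(X_i;\theta)/\sigma_i^2\}$ and $\bar\delta(\theta)=\mathrm{av}(\delta_i)$. By B.2, $\delta_i$ is the sum of $D_\theta(X_i)$, a quadratic form in $\theta-\theta_0$ with coefficients continuous in $X_i$, and a term $O(\tau^3)$. This gives the claim on $\bar\delta$. Since $\hat\varepsilon_{0i}(\theta)=e_i\exp(-\delta_i/2)$,
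$$g\{\hat\varepsilon_{0i}(\theta)\}-g(e_i)=-\tfrac12\delta_ig_1(e_i)+\tfrac18\delta_i^2g_2(e_i)+O\{\tau^3(1+|e_i|^3)\}.$$

By (10), $g_1(e_i)=g_1(\varepsilon_i)-U_ig_1'(\varepsilon_i)$ up to $o(n^{-1/2})$ in $L^1$. For a fixed continuous $q$, Lemma 9(ii) and (8) then give
$$\mathrm{av}\{q(X_i)\bar g_1(e_i)\}=\mathrm{av}\{q(X_i)G(\varepsilon_i)\}+o_P(n^{-1/2}).$$
Also by (10), $\mathrm{av}\{q(X_i)g_2(e_i)\}=Eq(X)\,\varphi_2+O_P(N^{-1/2})$.

Apply these two facts to the finitely many coefficient functions in the expansions of $\delta_i$ and $\delta_i^2$. The remainder is at most
$$o_P(n^{-1/2})\tau+O_P(N^{-1/2})\tau^2+O_P(1)\tau^3 .$$
The middle term is absorbed by the others, because $2N^{-1/2}\tau^2\le\tau/N+\tau^3$. $\Box$

### A.3 Reduction of the criterion

Write $\Delta(\theta)=\hat\varphi-\hat\varphi_{0,\theta}$.

*Consistency.* Let $\Lambda_\theta=\sigma(X;\theta_0)/\sigma(X;\theta)$. Since $g$ is Lipschitz, (10), Lemma 10 and the law of large numbers show that $\Delta(\theta)\to\varphi-Eg(\Lambda_\theta\varepsilon)$ in probability. The convergence is uniform on $\Theta$, by the uniform continuity of $1/\sigma(x;\theta)$.

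If the limit vanishes, then $\Lambda_\theta\varepsilon$ and $\varepsilon$ have the same law. As in Pardo-Fernández et al. (2015), their second and fourth moments give $E\Lambda_\theta^2=E\Lambda_\theta^4=1$. Hence $\Lambda_\theta=1$ and $\theta=\theta_0$. By compactness, $\tilde\theta\to\theta_0$ in probability.

*Coordinates.* Write
$$\theta=\theta_0+\gamma_n\vartheta_r+ac+N^{-1/2}My,\qquad a\in\mathbb R,\ y\in\mathbb R^{p-1},$$
and let $(\tilde a,\tilde y)$ correspond to $\tilde\theta$. With $q_a=a\ell^Tc-\gamma_nr_\perp$, we have $D_\theta=N^{-1/2}y^Tz+q_a$. The definitions of $c$, $M$ and $r_\perp$ give $Eq_a(X)=a$ and $E\{z(X)q_a(X)\}=0$. Thus
$$ED_\theta=a,\qquad N\,ED_\theta^2=|y|^2+N\,Eq_a^2 .$$

*A preliminary rate.* For each fixed $C$, Lemmas 10 and 11 give
$$\Delta(\theta)=\tfrac12(a-a_n)\varphi_1+O_P(1/N)\quad\text{uniformly on }\tau\le CN^{-1/2}.\tag{13}$$
Let $y_n=O_P(1)$ be any random sequence. With probability tending to one, $\langle\Delta,\varphi_1\rangle$ has opposite signs at $(a,y)=(\pm N^{-1/2},y_n)$. It therefore vanishes at an intermediate point, which we call $\theta(y_n)$. At that point $a=a_n+O_P(1/N)$, and
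$$\|\Pi\Delta(\tilde\theta)\|_w^2\le T_n(\tilde\theta)\le T_n\{\theta(y_n)\}=\|\Pi\Delta\{\theta(y_n)\}\|_w^2 .\tag{14}$$
In particular, $\|\Delta(\tilde\theta)\|_w=O_P(1/N)$.

Apply $\Pi$ to the expansions in the two lemmas and use consistency. With $\tilde\tau$ the value of $\tau$ at $\tilde\theta$, we obtain
$$\|A\|_wED_{\tilde\theta}^2\le O_P(1/N)+O_P(n^{-1/2})\tilde\tau+o_P(1)\tilde\tau^2 .$$
By B.3, $\tau^2\le C(ED_\theta^2+\gamma_n^2)$, and $\gamma_n^2=\sqrt h/N$. Together with (13), this yields
$$\tilde\tau=O_P(N^{-1/2}),\qquad\tilde y=O_P(1),\qquad\tilde a=a_n+O_P(1/N).\tag{15}$$

*The profile.* Consider any random sequence with $y=O_P(1)$ and $a=a_n+O_P(1/N)$. This covers both $\tilde\theta$ and $\theta(y_n)$. Put $\zeta_n=h+h^{3/4}\sup|r|$. We have
$$\tau=O_P(N^{-1/2}|y|+n^{-1/2}+\gamma_n\sup|r|),\qquad\tau^2=o_P(n^{-1/2}),$$
so $N\|R_n(\theta)\|_w=o_P(\sqrt h|y|+\zeta_n)$. Replacing $a$ by $a_n$ changes $NEq_a^2$ and $N\,\mathrm{av}\{q_a(X_i)G(\varepsilon_i)\}$ by $o_P(\zeta_n)$. Consequently
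$$8N\,\Pi\Delta(\theta)=C_n-|y|^2A+4\sqrt h\,y^T\Gamma_n+o_P(\sqrt h|y|+\zeta_n).\tag{16}$$
Here $\Gamma_n=n^{-1/2}\sum_jz(X_j)\Pi G(\varepsilon_j)=O_P(1)$, and
$$\begin{aligned}C_n&=\Pi B_n-N(Eq_{a_n}^2)A+4N\,\mathrm{av}\{q_{a_n}(X_i)\Pi G(\varepsilon_i)\}\\&=\Pi B_n-\sqrt h\,Er_\perp^2(X)\,A+o_P(\sqrt h)\end{aligned}\tag{17}$$
does not depend on $\theta$. Put $\rho_n=\langle C_n,A\rangle/\|A\|_w^2=\rho+O_P(\sqrt h)$.

Use (14) and (16) with a fixed $y_n$ of squared length $\rho_*$. This gives $(|\tilde y|^2-\rho)^2\le(\rho_*-\rho)^2+o_P(1)$, and hence
$$|\tilde y|^2\xrightarrow{P}\rho_* .\tag{18}$$

Whenever $|y|^2\to\rho_*$ in probability, we have $C_n-|y|^2A\to b$. Also $\langle b,\Gamma_n\rangle=-\|A\|_w^2\xi_n/4$. For such sequences, squaring (16) gives
$$64N^2\|\Pi\Delta(\theta)\|_w^2=\|C_n-\rho_nA\|_w^2+\|A\|_w^2\Psi_n(y)+o_P(\sqrt h|y|+\zeta_n),\tag{19}$$
where
$$\Psi_n(y)=(|y|^2-\rho_n)^2-2\sqrt h\,y^T\xi_n .$$
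By (14), every random sequence with $|y_n|^2\to\rho_*$ in probability therefore satisfies
$$\Psi_n(\tilde y)\le\Psi_n(y_n)+o_P(\sqrt h|\tilde y|+\sqrt h|y_n|+\zeta_n).\tag{20}$$

### A.4 Proofs of the results in Section 3

**Proof of Theorem 1.** Here $r=0$, so $\zeta_n=h$ and $\tilde\theta-\theta_0=\tilde ac+N^{-1/2}M\tilde y$. Statement (2) follows from (15), Lemma 10 and (3).

(a) Take $y_n=\sqrt h\,\xi_n/(2|\rho_n|)$. When $\rho_n<0$, completing the square gives
$$\Psi_n(\tilde y)-\Psi_n(y_n)\ge2|\rho_n|\,|\tilde y-y_n|^2-|y_n|^4 .$$
By (20), $|\tilde y-y_n|^2=o_P(\sqrt h|\tilde y-y_n|+h)$, so $\tilde y=y_n+o_P(\sqrt h)$. This is the stated expansion. Its two summands are uncorrelated because $Ez(X)=0$.

(b) Write $\tilde y=h^{1/6}\tilde x$, and take $y_n=h^{1/6}x_n$, where $2|x_n|^2x_n=\xi_n$. Since $\rho_n=O_P(\sqrt h)$, dividing (20) by $h^{2/3}$ gives
$$|\tilde x|^4-|x_n|^4-2(\tilde x-x_n)^T\xi_n\le o_P(1+|\tilde x|^2).$$
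With $d=\tilde x-x_n$, the left side equals
$$2|x_n|^2|d|^2+(2x_n^Td+|d|^2)^2\ge|d|^4/3 .$$
Thus $d=o_P(1)$. The result follows from $x_n=(\xi_n/2)/|\xi_n/2|^{2/3}$, read as zero if $\xi_n=0$, and $N^{-1/2}h^{1/6}=n^{-1/2}h^{-1/3}$.

(c) The first claim follows from (18) and $\tilde a=O_P(n^{-1/2})$. If $s>0$, take $y_n=|\tilde y|\xi_n/|\xi_n|$. The quartic terms in (20) cancel, leaving $|\tilde y||\xi_n|-\tilde y^T\xi_n=o_P(1)$. As $\xi_n$ converges in law to $sZ$, we conclude that $\tilde y=\sqrt\rho\,\xi_n/|\xi_n|+o_P(1)$. $\Box$

**Proof of Theorem 3.** Let $\rho_{n*}$ be defined from $\rho_n$ as $\rho_*$ is from $\rho$. By (18),
$$\Psi_n(\tilde y)\ge(\rho_{n*}-\rho_n)^2-2\sqrt{h\rho_*}\,|\xi_n|+o_P(\sqrt h).$$
A vector $y_n$ of length $\sqrt{\rho_{n*}}$ in the direction of $\xi_n$ attains this bound up to $o_P(\sqrt h)$.

Let $\mathcal K=\{tA:t\ge0\}$ if $p\geq2$, and $\mathcal K=\{0\}$ if $p=1$. From (14) and (19),
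$$64N^2T_n(\tilde\theta)=\mathrm{dist}^2(C_n,\mathcal K)-2\|A\|_w^2\sqrt{h\rho_*}\,|\xi_n|+o_P(\sqrt h).$$
The squared distance to a closed convex set is Fréchet differentiable. At $\Pi B$ its value is $\|b\|_w^2$ and its gradient is $2b$. Since $\langle b,A\rangle=(\rho-\rho_*)\|A\|_w^2$, the limit follows from (17) and Lemma 10.

Clearly $b=0$ implies $\upsilon=0$. Suppose that $b\ne0$. Then $\kappa>1$, since otherwise $B=0$. The functions $K$ and $K*K$ are linearly independent, because their supports have different convex hulls. So $\upsilon=0$ would force $\beta_1(\varepsilon)=\beta_2(\varepsilon)=0$ almost surely. This is impossible, because
$$\|b\|_w^2=\langle b,B\rangle=E\big[(\varepsilon^2-1)\{k_2\beta_1(\varepsilon)+k_0\beta_2(\varepsilon)\}\big].$$
Finally, $\rho<0$ implies $\langle b,A\rangle\ne0$. $\Box$

### A.5 Proofs of the results in Sections 4 and 5

**Proof of Corollaries 5 and 6.** Let $F$ be a real or $L_2(w)$-valued function whose derivative has growth $O(1+|x|^3)$. By (10), (15) and the mean value theorem,
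$$\mathrm{av}\,F\{\hat\varepsilon_{0i}(\tilde\theta)\}-EF(\varepsilon)=O_P(N^{-1/2})=o_P(\sqrt h).$$
The quantities $\varphi_2$, $A$, $\rho$, $\rho_*$, $b$ and $\lambda$ are locally Lipschitz functions of finitely many such expectations. They are therefore estimated with error $o_P(\sqrt h)$. The same bound and the consistency of the estimated coefficients show that $\tilde s$ and $\tilde\upsilon$ are consistent.

When $\upsilon>0$, the null limit in Theorem 3 has a continuous and strictly increasing distribution function. Corollary 5 follows.

Since $\tilde\lambda\tilde\varphi_2=\lambda\varphi_2+o_P(\sqrt h)$, Lemma 10 holds for $\hat\varphi-\tilde\lambda\tilde\varphi_2/(8N)$ with $B-\lambda\varphi_2$ in place of $B$. The derivation of the limits used $\hat\varphi$ only through that lemma, so it applies unchanged. The new $b$ satisfies $\langle b,\varphi_2\rangle\ne0$. Hence $\beta_1$ is a polynomial of degree two, and it cannot vanish on a support with more than two points. This gives $\upsilon>0$. $\Box$

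**Proof of Theorem 7.** The definition of $\psi$ gives $\psi(0)=0$, $E\psi(\varepsilon)=0$ and $E\{\varepsilon\psi'(\varepsilon)\}=1$.

(a) Here $\kappa=3/\pi$ and $E\varepsilon^3=0$. Gaussian integration by parts gives
$$E\{\varepsilon^2\psi(\varepsilon)\}=\pi^{-1}E\{\psi(\varepsilon)+\varepsilon\psi'(\varepsilon)\}=1/\pi .$$
Substitute these values in (1).

(b) Set $k_0=0$ in (1).

(c) Apart from $\kappa$, the ingredients of $A$ and $B$ are expectations of continuous functions of growth $O(1+|x|^3)$. They converge under weak convergence with bounded fourth moments. For the normal law, $E\{(\varepsilon^2-1)g_1(\varepsilon)\}=\varphi_2$. Hence $B\to\{k_2(\kappa-1)-4k_0\}\varphi_2$, which proves the first claim. If this coefficient is negative, then in the limit $b=\rho A$ and $\chi=4|\rho|\psi$. The same uniform integrability gives the limit of $s^2/(4\rho^2)$ used in Remark 8.

Next, for $\nu>0$ and $0<\epsilon<1$, mix the centred normal laws with variances $v_1=1-\epsilon$ and $v_2=1+\nu/\epsilon$, using weights $\pi_1=\nu/(\nu+\epsilon^2)$ and $\pi_2=1-\pi_1$. The mixture has variance 1 and $\kappa=3(1+\nu)$, and it tends to $\mathcal N(0,1)$ as $\epsilon\to0$.

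The threshold $1+4k_0/k_2$ is at least 5, so we can choose two values of $\nu$ that put $\kappa$ on either side of it. For small $\epsilon$ they give opposite signs of $\rho$. By continuity, an intermediate $\nu$ gives $\rho=0$.

It remains to show that $s>0$ for these mixtures. Since $E\varepsilon^3=0$, we have $4k_0E\{(\varepsilon^2-1)G(\varepsilon)\}=k_2(\kappa-1)\varphi_2-B$. Therefore
$$k_0E\{(\varepsilon^2-1)\chi(\varepsilon)\}=\|b\|_w^2/\|A\|_w^2+k_2(\kappa-1)(\rho_*-\rho),$$
which is positive unless $b=0$.

If $b=0$, then $E\{(\varepsilon^2-1)g_1(\varepsilon)\}$ is a linear combination of $\varphi_1$ and $\varphi_2$. All three functions are combinations of the linearly independent functions $t^2e^{-v_kt^2/2}$ and $t^4e^{-v_kt^2/2}$, $k=1,2$. Their coefficients of $t^4e^{-v_kt^2/2}$ are $\pi_kv_k^3$, $0$ and $\pi_kv_k^2$, respectively. The coefficient of $\varphi_2$ would then equal both $v_1$ and $v_2$, which is impossible. $\Box$
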